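# A Liouville Theorem for the Differential Calculus with Integration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu and Hu extended the typed lambda-calculus with derivatives and definite integrals, and left differential equations for future work. We determine which analytic ordinary differential equations with input functions can be solved by a normalizing program of this calculus, when every smooth first-order function is a primitive. For inputs near zero and short times, a program exists exactly when the Lie algebra of the equation is solvable at the initial state. For polynomial equations with rational data, this is decidable. In particular, no finite formula made of smooth functions, derivatives and integrals over bounded intervals solves $y''=u(t)y$ for general $u$ and nonzero initial data. The proof turns such a formula into a shallow algebraic formula for iterated matrix multiplication. The hypotheses are necessary: with $C^r$ primitives for any finite $r$, or with one improper integral, two nested integrals always give the state at a fixed small time.

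## 1 Introduction

Derivatives entered the lambda-calculus with the work of Ehrhard and Regnier [8]. Xu and Hu [22] added definite integrals, so that a program can be recovered from its derivative. They proposed differential equations as a next step: a programmer would say how a state changes in response to an input, without writing the function that computes the state. This raises a basic question. *When can that function be written in the calculus?*

Two lines of earlier work bear on it. The first is the theory of integration in finite terms, which begins with Liouville's theorem on the Riccati equation [14]. It concerns indefinite integrals, and its conclusions fail for definite ones. For example, the Bessel function $J_0$ is not expressible in Liouville's sense, yet
$$J_0(t)=\frac1\pi\int_0^\pi\cos(t\sin z)\,dz .$$

The second is Lie's method, which integrates a system whose vector fields generate a solvable Lie algebra [3, 12, 21]. Converses are known for cascades of simpler differential equations [9]. A program is much less constrained than a cascade. It can read its input at any time, including a time computed from the input, as in
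$$\int_0^1 G\Big(z,\;u\Big(\int_0^{u(z)}u'(xz)\,u(x+z^2)\,dx\Big)\Big)\,dz .$$
Such an expression comes with no state space and no evident Lie algebra.

In this paper we show that, with smooth primitives, this extra freedom solves no additional system. Consider
$$y'(t)=V(y(t),u(t)),\qquad y(0)=y_0\in\mathbb R^n, \tag{1}$$
with $V$ real analytic, and write $y_u$ for the solution with input $u$. Let $\mathfrak g$ be the Lie algebra generated by the vector fields $\partial_u^\alpha V(\cdot,0)$. It may have infinite dimension. A *program* is a normalizing term whose primitives are arbitrary smooth functions of finitely many real variables.

**Theorem 1 (Main Theorem).** *The following are equivalent.*

1. *For some $\tau>0$, a program computes $y_u(\tau)$ for all smooth inputs $u$ near $0$.*
2. *Some term of the derived series of $\mathfrak g$ vanishes at $y_0$.*
3. *For some $\tau>0$, a program using only indefinite integrals, nested at most $2n$ deep, computes $y_u(t)$ for all $t\in[0,\tau]$ and all smooth inputs $u$ near $0$.*

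*If $V$ is a polynomial with rational coefficients and $y_0$ is rational, these conditions are decidable.*

The key idea is to regard both the program and the equation as computing devices. Let the input consist of $M$ narrow pulses. Each integral in the program can be replaced, with very small error, by a sum of $M^3$ terms. Every Taylor coefficient of the program then becomes an algebraic formula of bounded depth and size polynomial in $M$. The equation, in contrast, adds by concatenating pulses and multiplies by taking commutators. If its derived series never vanishes, it multiplies arbitrarily many large matrices. The method of Limaye, Srinivasan and Tavenas [13] shows that small formulas of bounded depth cannot do this.

Our contributions are as follows.

- We describe the Taylor coefficients of programs and prove a rank bound for them. (Section 2)
- We prove three theorems, each followed by an application.
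  - The Quadrature Theorem gives $2\Rightarrow3$, by a form of Lie's method that allows infinite dimension. It leads to the decision procedure. (Section 3)
  - The Impossibility Theorem, our central result, gives $1\Rightarrow2$. It also bounds the nesting of integrals from below. (Section 4)
  - The Representation Theorem shows that $1\Rightarrow2$ fails if primitives of finite smoothness or improper integrals are admitted. (Section 5)

The implication $3\Rightarrow1$ is immediate.

## 2 Calculus

### 2.1 Syntax

We use the simply typed lambda-calculus over the base type $\mathbb R$, with products, sums and $\mathit{fix}$. It has a constant for every smooth function $G:\mathbb R^k\to\mathbb R$, $k\ge0$, and two further constants
$$\mathsf D:(\mathbb R\to\mathbb R)\to\mathbb R\to\mathbb R,\qquad \mathsf I:(\mathbb R\to\mathbb R)\to\mathbb R\to\mathbb R\to\mathbb R .$$
We write $\frac{\partial e}{\partial z}\big|_a$ for $\mathsf D(\lambda z.e)\,a$ and $\int_a^b e\,dz$ for $\mathsf I(\lambda z.e)\,a\,b$.

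The rules of [22] reduce arithmetic, derivatives and integrals at compound types to those at the base type, so we treat the former as abbreviations. We allow no other constants of higher type, since a solver could otherwise be declared a primitive.

### 2.2 Normal Forms

Reduction uses the usual confluent rules for application, projection, case analysis and $\mathit{fix}$. A *program* is a term of type $\mathbb R$ that has a normal form and whose free variables are real variables and inputs $u_1,\dots,u_m:\mathbb R\to\mathbb R$. A tuple of programs is also called a program. As in [22], its meaning is that of its normal form.

**Lemma 2 (Normal Forms).** *Up to $\eta$-expansion, the normal form of a program is a* formula *of the grammar*
$$e::=z\;\mid\;G(e,\dots,e)\;\mid\;u_i(e)\;\mid\;\tfrac{\partial e}{\partial z}\big|_{e}\;\mid\;\textstyle\int_e^e e\,dz .$$

The proof is in the Appendix. For smooth inputs, a formula denotes a smooth function of its free real variables.

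The *depth* of a formula counts nested integrals. A variable has depth $0$, and
$$\operatorname{depth}\textstyle\int_a^b e\,dz=\max(\operatorname{depth}a,\ \operatorname{depth}b,\ 1+\operatorname{depth}e).$$
The other constructs take the maximum depth of their arguments.

### 2.3 Systems

In (1), $V$ is analytic on $\Omega\times U$, where $\Omega$ is a connected open neighbourhood of $y_0$ and $U$ is an open ball around $0\in\mathbb R^m$. Time dependence can be expressed by an extra state variable. We consider only times $\tau$ up to which the solution with zero input exists. "For small inputs" means for all $u$ in some neighbourhood of $0$ in $C^\infty(\mathbb R,\mathbb R^m)$.

Vector fields act on functions as derivations, and $[X,Y]=XY-YX$. The algebra $\mathfrak g$ is generated by the fields $V_\alpha=\partial_u^\alpha V(\cdot,0)$ for $\alpha\in\mathbb N^m$, including $\alpha=0$. Its derived series is $\mathfrak g^{(0)}=\mathfrak g$, $\mathfrak g^{(\ell+1)}=[\mathfrak g^{(\ell)},\mathfrak g^{(\ell)}]$. Thus $\mathfrak g^{(\ell)}$ is spanned by the *balanced brackets* of $2^\ell$ elements, such as $[[Y_1,Y_2],[Y_3,Y_4]]$ for $\ell=2$.

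**Definition 3 (Length).** The *length* $\kappa$ of (1) is the least $\ell$ such that every field in $\mathfrak g^{(\ell)}$ vanishes at $y_0$. It is $\infty$ if there is no such $\ell$.

### 2.4 Properties

Fix a finite set $J$ and an input channel $i(j)$ for each $j\in J$. Given smooth functions $\varphi_j:\mathbb R\to\mathbb R$, called *probes*, consider the input
$$u=\sum_{j\in J}\varepsilon_j\,\varphi_j\,\mathbf e_{i(j)}, \tag{2}$$
where $\mathbf e_i$ is the $i$-th unit vector. For $S\subseteq J$, let $e_S$ be the derivative of the value of $e$, taken once in each $\varepsilon_j$ with $j\in S$, at $\varepsilon=0$.

**Definition 4.** We define classes $\mathcal C_q(S)$ of expressions in a tuple $z$ of real variables, by induction on $q\ge0$. A *$q$-atom* on a nonempty set $B\subseteq J$ is either

- $\varphi_j^{(r)}(p(z))$, where $B=\{j\}$ and $p$ is smooth, or
- $\int_0^1E(z,x)\,dx$, where $q\ge1$ and $E\in\mathcal C_{q-1}(B)$.

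The class $\mathcal C_q(S)$ consists of finite sums of products $c(z)E_1\cdots E_s$, where $c$ is smooth and the $E_i$ are $q$-atoms on the blocks of a partition of $S$. The functions $c$ and $p$ do not depend on the probes.

These expressions are multilinear in the probes $\varphi_j$, $j\in S$.

**Lemma 5 (Expansion).** *If $e$ has depth at most $q$, then $e_S\in\mathcal C_q(S)$ for every $S\subseteq J$.*

This is also proved in the Appendix.

We now evaluate these expressions on large families of probes. Fix integers $\ell,K\ge1$, let $k\to\infty$, and put
$$M=2^{4\ell k},\qquad a=\lfloor\sqrt2\,k\rfloor .$$
Some elements of $J$ are *marked*. For each $k$, each marked element is either a *row index*, with label set $\{0,1\}^a$, or a *column index*, with label set $\{0,1\}^k$. An unmarked element has a single label. Suppose that each $j$ and each label $\sigma$ has a probe $\varphi_{j,\sigma}$, and that for some fixed $\nu$,
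$$\sup_{\mathbb R}|\varphi_{j,\sigma}^{(r)}|=O(M^{\nu+r})\qquad\text{for every }r\ge0. \tag{3}$$
Constants in $O(\cdot)$ never depend on $k$ or on the labels.

Evaluating $E\in\mathcal C_q(S)$ at all choices of labels gives a matrix $[E](z)$. Its rows are the labellings of the row indices in $S$, and its columns are the labellings of the column indices in $S$. A matrix is *negligible* if its entries are $O(M^{-N})$ for every $N$.

Following [13], the *relative rank* of a matrix with $R$ rows and $C$ columns is its rank divided by $\sqrt{RC}$. It is subadditive, and multiplicative under Kronecker products. It is at most $\sqrt{\min(R/C,C/R)}\le1$.

**Lemma 6 (Rank Bound).** *Let $E\in\mathcal C_q(S)$, where $S$ has at least $(8K)^{2^{q+1}}$ marked elements. Uniformly for $z$ in compact sets, $[E](z)$ is the sum of a negligible matrix and a matrix of relative rank $O(M^{3q}2^{-Kk})$.*

*Proof.* We first replace integrals by sums. For each expression in any of the classes there is an $A$ such that all its derivatives of order $r$ in the real variables are $O(M^{A+r})$ on compact sets, for every $r\geq 0$. This follows from (3) by induction, using the chain and product rules.

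Gaussian quadrature on $[0,1]$ with $M^3$ nodes has positive weights of sum $1$, and it is exact on polynomials of degree at most $M^3$. Its error is therefore at most twice the uniform distance from the integrand to these polynomials. By Jackson's theorem [7], a smooth $f$ on a compact interval is within $C_rN^{-r}\sup|f^{(r)}|$ of a polynomial of degree at most $N$, for $N\ge r$. So the error is $O(M^{A-2r})$ for every $r$, which is negligible.

Put $D_q=(8K)^{2^{q+1}}/(4K)$. Then $D_{-1}=2$ and $D_q=4KD_{q-1}^2$. We prove the conclusion by induction on $q$, assuming only that $S$ has at least $D_q$ marked elements. By subadditivity we may take $E=c\,E_1\cdots E_s$. Up to the order of rows and columns, $[E]$ is then $c$ times the Kronecker product of the $[E_i]$.

- **Case: some block has at least $D_{q-1}$ marked elements.** Since $D_{q-1}\ge2$, its atom is an integral $\int_0^1E'\,dx$, and $q\ge1$. Apply the quadrature rule, and apply the induction hypothesis to $E'$ at each node. Up to a negligible matrix, the atom has relative rank $O(M^3\cdot M^{3(q-1)}2^{-Kk})$. The other factors have relative rank at most $1$. Their entries are polynomially bounded in $M$, so the error stays negligible.

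- **Case: every block has fewer than $D_{q-1}$ marked elements.** Consider a block with $i$ row indices and $j$ column indices, where $i+j\ge1$. Since $2i^2-j^2$ is a nonzero integer,
$$|i\sqrt2-j|\ge\frac1{i\sqrt2+j}\ge\frac1{2D_{q-1}} .$$
Hence its atom has relative rank at most $2^{-|ia-jk|/2}=O(2^{-k/(4D_{q-1})})$. There are at least $D_q/D_{q-1}=4KD_{q-1}$ such blocks, so the product has relative rank $O(2^{-Kk})$. ∎

## 3 The Quadrature Theorem

We begin with the systems that do have programs.

**Example 7.** For $y'=e^y+u$ with $y(0)=0$, the algebra is spanned by $\partial_y$ and $e^y\partial_y$, and $\kappa=2$. The coordinate $w=e^{-y}$ straightens the derived algebra and makes the equation affine: $w'=-uw-1$. With $I(t)=\int_0^tu(x)\,dx$, we obtain for small $t$ a formula of depth $2$:
$$y(t)=I(t)-\log\Big(1-\int_0^te^{I(z)}dz\Big).$$

**Theorem 8 (Quadrature).** *If $\kappa$ is finite, then $\kappa\le2n$. Moreover, for some $\tau>0$, formulas of depth at most $\kappa$ compute $y_u(t)$ for $0\le t\le\tau$ and small inputs. All their integrals run from $0$ to a variable.*

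*Proof.* Everything is local. An analytic function defined near the point of interest becomes a primitive after multiplication by a smooth cutoff.

By Nagano's theorem [17], a Lie algebra of analytic vector fields has, through each point, an analytic submanifold whose tangent spaces are exactly the values of its fields. Each $V(\cdot,u)$ is tangent to this submanifold through $y_0$, because its Taylor coefficients in $u$ are. Restricting to it, we may assume $\mathfrak g(y_0)=\mathbb R^n$.

Every ideal $\mathfrak a\subseteq\mathfrak g$ now has constant rank near $y_0$. To see this, pull back $A\in\mathfrak a$ by the time-$s$ flow of $X\in\mathfrak g$ and evaluate at a point $y$. The result is analytic in $s$, with derivatives $(\operatorname{ad}_X^rA)(y)\in\mathfrak a(y)$ at $s=0$. It therefore stays in $\mathfrak a(y)$. So these flows preserve the rank of $\mathfrak a$, and their composites carry $y_0$ to every nearby point. In particular $\mathfrak g^{(\kappa)}=0$.

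If $\kappa=0$, the solution is constant. Otherwise $\mathfrak a=\mathfrak g^{(\kappa-1)}$ is an abelian ideal of constant rank $r\ge1$. Choose $r$ of its fields that are independent at $y_0$. They commute, so they equal $\partial_{w_1},\dots,\partial_{w_r}$ in suitable coordinates $(x,w)$ centred at $y_0$.

Every field of $\mathfrak a$ is a pointwise combination of these fields and commutes with them. It thus has the form $Q(x)\cdot\partial_w$. Since $[\partial_{w_i},X]\in\mathfrak a$, every $X\in\mathfrak g$ has the form
$$X=\xi(x)\cdot\partial_x+(P(x)w+Q(x))\cdot\partial_w. \tag{4}$$
The system therefore reads
$$x'=\xi(x,u),\qquad w'=P(x,u)w+Q(x,u).$$

We construct the formulas by induction on $\kappa$. Let $\Phi$ range over $r\times r$ matrices. The map
$$X\mapsto\xi(x)\cdot\partial_x+(P(x)\Phi)\cdot\partial_\Phi$$
is a Lie algebra homomorphism that kills $\mathfrak a$. So the system $x'=\xi(x,u)$, $\Phi'=P(x,u)\Phi$, with $x(0)=0$ and $\Phi(0)$ the identity, has length at most $\kappa-1$. Its solution is given by formulas of depth at most $\kappa-1$. One more integral gives
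$$w(t)=\Phi(t)\int_0^t\Phi(z)^{-1}Q(x(z),u(z))\,dz .$$

We prove $\kappa\le2n$ by induction on $n$. The projected fields $\xi\cdot\partial_x$ form a solvable algebra of full rank in dimension $n-r$. By induction, all fields of $\mathfrak g^{(2(n-r))}$ have $\xi=0$. For each fixed $x$, they form a solvable algebra of affine fields in $w$, which embeds in the $(r+1)\times(r+1)$ matrices. By Lie's theorem this algebra is triangular over $\mathbb C$, so its derived length is at most $r+1\le2r$. Hence $\mathfrak g^{(2n)}=0$. ∎

### Application: A Decision Procedure

**Corollary 9.** *For polynomial $V$ over $\mathbb Q$ and $y_0\in\mathbb Q^n$, it is decidable whether $\kappa$ is finite.*

*Proof.* By Theorem 8, we must test whether $\mathfrak g^{(2n)}$ vanishes at $y_0$. Let $jX\in\mathbb Q[y]^N$ list the partial derivatives of order at most $2n$ of the components of $X$. The value at $y_0$ of a balanced bracket of $2^{2n}$ fields is a multilinear function of their vectors $jX(y_0)$. It suffices to find finitely many fields whose vectors span all of these.

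There are finitely many nonzero generators $W=V_\alpha$. For each of them the product rule gives
$$j[W,X]=T_W(jX),\qquad T_W(v)=W(v)+A_Wv,$$
where $A_W$ is a polynomial matrix. Note that $T_W(fv)=W(f)v+fT_W(v)$.

Let $\mathcal M_s$ be the $\mathbb Q[y]$-module generated by the $jX$ with $X=[W_1,[W_2,\dots,W_{s'}]]$ and $s'\le s$. By Noetherianity, $\mathcal M_{s+1}=\mathcal M_s$ for some $s$, and Gröbner bases detect this. That module is stable under every $T_W$, so it contains $jX$ for every bracket $X$. Evaluating at $y_0$ shows that the brackets of length at most $s$ suffice. ∎

## 4 The Impossibility Theorem

We first see how an equation does arithmetic.

**Example 10.** Take $y_1'=u_1$ and $y_2'=y_1u_2$, starting at $0$. Send four successive pulses with integrals $x,x',-x,-x'$ along the channels $1,2,1,2$. Afterwards $y_1$ is again $0$, and $y_2$ has increased by $xx'$. Repeating this computes an inner product. Here all deeper brackets vanish, so the products cannot be multiplied again. Each further nonzero term of a derived series permits one more round of multiplication.

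Let $\theta_t$ be the flow of $V_0=V(\cdot,0)$. We allow the program to compute just one function of the final state.

**Theorem 11 (Impossibility).** *Let $\tau>0$, and let $h$ be a smooth real function near $\theta_\tau(y_0)$. Suppose that a formula $e$ of depth at most $q$ equals $h(y_u(\tau))$ for small inputs. Put $\ell=2^{2q+5}$. Then*
$$C(h\circ\theta_\tau)(y_0)=0\qquad\text{for every }C\in\mathfrak g^{(\ell+1)} .$$
*In particular, if formulas of depth at most $q$ compute all of $y_u(\tau)$, then $\kappa\le2^{2q+5}+1$.*

*Proof.* The last claim follows from the first, by letting $h$ range over the coordinates and using that $\theta_\tau$ is a local diffeomorphism. Suppose the first claim fails for some $C$, and put $d=2^\ell$.

**Step 1: Removing the drift.** We make the input part of the state. On $\Omega\times U$, with coordinates $(y,p)$, let
$$X_0=V(y,p)\cdot\partial_y,\qquad X_i=\partial_{p_i}\ \ (1\le i\le m),\qquad o=(y_0,0).$$
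If $u(0)=0$ and $v=u'$, the curve $(y_u,u)$ starts at $o$ and follows the field $X_0+\sum_iv_iX_i$.

Let $\psi_t$ be the flow of $X_0$, and write $(y_u(t),u(t))=\psi_t(\eta(t))$. Then
$$\eta'(t)=\sum_iv_i(t)\,Z_i(t)(\eta(t)),\qquad\eta(0)=o,\qquad h(y_u(\tau))=H(\eta(\tau)). \tag{5}$$
Here $Z_i(t)=\psi_t^*X_i$, and $H$ is $h$ applied to the $y$-component of $\psi_\tau$. The fields $Z_i(t)$ are analytic in time and space near $[0,\tau]\times\{o\}$. Their $r$-th time derivatives at $t=0$ are
$$Z_{i,r}=\operatorname{ad}_{X_0}^rX_i .$$

Let $\mathfrak h$ be the Lie algebra generated by all the $Z_{i,r}$. It is stable under $\operatorname{ad}_{X_0}$. So $\mathfrak e=\mathbb RX_0+\mathfrak h$ is a Lie algebra with $[\mathfrak e,\mathfrak e]\subseteq\mathfrak h$.

The fields $\partial_p^\alpha V\cdot\partial_y$ belong to $\mathfrak e$. They are tangent to $\{p=0\}$ and restrict there to the $V_\alpha$. Hence $C$ is the restriction of some $\tilde C\in\mathfrak e^{(\ell+1)}\subseteq\mathfrak h^{(\ell)}$, and $\tilde CH(o)\ne0$. By multilinearity, there are iterated brackets $Y_1,\dots,Y_d$ of the $Z_{i,r}$ whose balanced bracket $Y$ satisfies
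$$\gamma:=YH(o)\ne0 .$$

Let $J$ be the set of leaves of the whole bracket expression $Y$. Write $A_j=Z_{i(j),r(j)}$ for the field at leaf $j$. Mark one leaf in each of $Y_1,\dots,Y_d$, and call these leaves $1,\dots,d$. These data are now fixed, while $k$, $a$ and $M$ are as in Section 2.4.

**Step 2: A polynomial of large rank.** Consider $d$ operations on an initially empty stack of bits. An operation pops $k$ bits if the stack holds at least $k$, and otherwise pushes $a$ bits. The stack height is always below $3k$. Declare the marked leaf $j$ a row index if operation $j$ pushes, and a column index if it pops. Its label is the string pushed or popped.

Let $N_j$ be the matrix whose rows and columns are all bit strings of the stack heights before and after operation $j$. Its entry is the variable $x_{j,\sigma}$ if the operation with label $\sigma$ turns the first string into the second, and is $0$ otherwise. Let $W$ be the final height. Let $P(x)$ be the entry of $N_1\cdots N_d$ from the empty stack to the stack $0^W$.

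Each monomial of $P$ chooses one label for each $j$, so the coefficients of $P$ form a matrix $[P]$ with the rows and columns of Section 2.4. Given any popped strings, running backwards from $0^W$ determines exactly one run. Given the pushed strings, running forwards determines at most one. So each column of $[P]$ has exactly one nonzero entry, equal to $1$, and different columns have it in different rows.

There are at most $M^d$ columns. After a negligible change, the corresponding square submatrix of $\gamma[P]$ is still strictly diagonally dominant for large $k$. The ratio of rows to columns is $2^W\le2^{3k}$. Thus, for large $k$,
$$\text{every negligible perturbation of }\gamma[P]\text{ has relative rank at least }2^{-3k/2}. \tag{6}$$

**Step 3: Computing $P$ with commutators.** We calculate with differential operators and central symbols $\varepsilon_j$ satisfying $\varepsilon_j^2=0$. Write $\varepsilon_S=\prod_{j\in S}\varepsilon_j$.

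A *pulse* is a factor $1+c\,\varepsilon_jA_j$, where $c=\pm1$ if $j$ is unmarked and $c=\pm x_{j,\sigma}$ if $j$ is marked. A *word* is a sequence of pulses, and its value is their product. Reversing a word and changing all signs inverts its value. For disjoint nonempty $S$ and $T$,
$$(1+\varepsilon_SA)(1+\varepsilon_SB)=1+\varepsilon_S(A+B),$$
$$(1+\varepsilon_SA)(1+\varepsilon_TB)(1-\varepsilon_SA)(1-\varepsilon_TB)=1+\varepsilon_{S\cup T}[A,B].$$

For a dyadic interval $I\subseteq\{1,\dots,d\}$, let $Y_I$ be the balanced bracket of the $Y_j$ with $j\in I$, and let $J_I$ be its set of leaves. We claim that for each entry $f$ of $\prod_{j\in I}N_j$, some word has value $1+\varepsilon_{J_I}fY_I$.

- If $I=\{j\}$, the second identity gives a word of bounded length for $f=x_{j,\sigma}$. For $f=0$ we take the empty word.
- If $I$ has two halves, then $f$ is a sum of at most $2^{3k}$ products of an entry for the first half and an entry for the second. We form a commutator for each product and concatenate. This multiplies the length by at most $4\cdot2^{3k}$.

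After $\ell$ levels we have a word of length $O(2^{3\ell k})$ with value
$$1+\varepsilon_JP(x)\,Y. \tag{7}$$
For large $k$ it has at most $M$ pulses.

**Step 4: Turning the word into an input.** Let $D=|J|$. Consider the spatial derivatives of order at most $D$, at $o$, of the components of the $Z_i(t)$. They span a finite-dimensional space of analytic functions of $t$. Choose a basis $g_1,\dots,g_\nu$. Its Wronskian is not identically zero, so it has no zero on some closed interval inside $(0,\tau)$. Divide that interval into $M$ equal slots, and assign the pulses to slots in order.

Suppose that slot $s$ holds the pulse $1+c_s\varepsilon_jA_j$, and write $j=j(s)$. Let $\rho_s$ be a rescaled copy of a fixed nonnegative bump, with integral $1$ and support inside the slot. As $k\to\infty$, the matrix $\big(\int\rho_s\,g_i^{(b)}\big)_{1\le i\le\nu,\,0\le b<\nu}$ is uniformly close to the Wronskian matrix in the slot. Its inverse is therefore bounded. So there is a combination $\beta_s$ of $\rho_s,\rho_s',\dots,\rho_s^{(\nu-1)}$, with bounded coefficients, such that
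$$\int\beta_s\,g_i\,dt=g_i^{(r(j))}(0)\qquad(1\le i\le\nu).$$
It follows that $\sup|\beta_s^{(r)}|=O(M^{\nu+r})$ for every $r$, and that
$$\int\beta_s(t)\,Z_{i(j)}(t)\,dt\quad\text{agrees with }A_j\text{ to order }D\text{ at }o. \tag{8}$$

Give the $x_{j,\sigma}$ real values, let the $\varepsilon_j$ now be small real numbers, and put
$$v=\sum_sc_s\,\varepsilon_{j(s)}\,\beta_s\,\mathbf e_{i(j(s))},\qquad u(t)=\int_0^tv(t')\,dt' .$$
This input has the form (2). For marked $j$ its probe is $\varphi_j=\sum_\sigma x_{j,\sigma}\varphi_{j,\sigma}$, and for unmarked $j$ it is a single function. The $\varphi_{j,\sigma}$ do not depend on $x$. They satisfy (3), because the slots are disjoint.

Write $Z_v(t)=\sum_iv_i(t)Z_i(t)$. Applying the Newton–Leibniz formula repeatedly to (5) gives Chen's expansion [4]:
$$H(\eta(\tau))=\sum_{r=0}^{D}\ \int_{0<t_1<\dots<t_r<\tau}\big(Z_v(t_1)\cdots Z_v(t_r)H\big)(o)\,dt_1\cdots dt_r+R(\varepsilon),$$
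where $R$ vanishes to order $D+1$ at $\varepsilon=0$.

Only $r=D$ contributes to the coefficient of $\varepsilon_J$. Each slot carries a single $\varepsilon_j$, so the contributing times lie in different slots. The integral thus splits into integrals over slots. A product of $D$ vector fields, applied to $H$ and evaluated at $o$, depends only on their derivatives of order less than $D$ at $o$. By (8), the coefficient equals that of $\varepsilon_J$ in the value of our word applied to $H$ at $o$. By (7), it is $\gamma P(x)$.

**Step 5: The contradiction.** For fixed $k$ and $x$, the input is small when $\varepsilon$ is small. Hence $e_J=\gamma P(x)$ on these probes. Since $e_J$ is multilinear, comparing coefficients in $x$ gives $[e_J]=\gamma[P]$. By Lemma 5, $e_J\in\mathcal C_q(J)$.

Take $K=12q\ell+2$. Then $8K\le2^{q+7}\ell=2^{3q+12}$ and $3q+12\le2^{q+4}$, so
$$(8K)^{2^{q+1}}\le2^{2^{2q+5}}=d .$$
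Lemma 6 applies. It gives a negligible perturbation of $\gamma[P]$ with relative rank $O(M^{3q}2^{-Kk})=O(2^{-2k})$. For large $k$ this contradicts (6). ∎

Theorems 8 and 11, with Corollary 9, prove Theorem 1.

### Application: Equations Without Programs

**Example 12 (The linear equation of second order).** For $y''=uy$, put $y_1=y$ and $y_2=y'$. The fields $y_2\partial_{y_1}$ and $y_1\partial_{y_2}$ generate $\mathfrak{sl}_2$. This algebra equals its derived algebra and spans the plane at every nonzero point. Apply Theorem 11 with $h=y_1$. For any nonzero initial data and any $\tau>0$, no program computes even the single number $y(\tau)$ for all small inputs.

**Example 13 (One state variable).** Let $g$ be analytic on an interval. The equation $y'=g(y)+u$ satisfies the conditions of Theorem 1 exactly when $g'=\alpha+\beta g$ for some constants $\alpha,\beta$. Indeed, finite length forces $\dim\mathfrak g\le2$ by (4), so $1,g,g'$ are linearly dependent. Conversely, the relation gives $\dim\mathfrak g\le2$, and such an algebra is solvable. Thus affine functions and $b+ce^{\beta y}$ are the only cases. There is no program for the Riccati equation $y'=y^2+u$, nor for $g=\sin$ or $g=\tanh$.

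**Example 14 (Linear systems).** Consider the fundamental matrix of $\Phi'=(A_0+\sum_iu_iA_i)\Phi$. By Theorem 1 and Lie's theorem, it has a program exactly when the constant matrices $A_i$ are simultaneously triangularizable over $\mathbb C$. In particular, no program recovers the orientation of a rigid body from its angular velocity.

If $A_0=0$ and the other $A_i$ are the matrix units just above the diagonal in size $N$, then $\kappa=\lceil\log_2N\rceil$. These systems all have programs, but by Theorem 11 their depth must tend to infinity with $N$. So no fixed nesting of integrals captures the calculus.

## 5 The Representation Theorem

Lemma 6 uses derivatives of every order, and it uses compactness. We show that neither can be given up.

**Example 15.** Let $b_1$ and $b_2$ be linear integrals of the input. Then $b_1b_2=\frac14(b_1+b_2)^2-\frac14(b_1-b_2)^2$. An inner integral with a parameter $z$ can equal $b_1+b_2$ on one interval of $z$ and $b_1-b_2$ on another. An outer integral over $z$ then adds the two weighted squares. With infinitely many intervals, the same construction sums a power series.

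**Theorem 16 (Representation).** *For every system (1) there is a $\tau>0$ such that, for small inputs, each coordinate of $y_u(\tau)$ is given*

- *for every finite $r$, by a formula of depth $2$ with primitives of class $C^r$, in which only smooth subformulas are differentiated;*
- *by a formula of depth $2$ with smooth primitives, whose outer integral runs over $[0,\infty)$ and converges absolutely.*

*Proof.* Let $F(u)$ be the coordinate. For small $\tau\le1$, Picard iteration extends $F$ to a bounded holomorphic function on a ball of some radius $R$ around $0$ in $C([0,\tau],\mathbb C^m)$. Put $p=3r^2+7r+8$. Let $\chi$ be smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$.

Let $f_1,f_2,\dots$ be the real trigonometric orthonormal basis of $L^2([-\pi,\pi],\mathbb R^m)$, ordered by frequency. The operator $\Lambda=(1-d^2/dt^2)^p$ satisfies $\Lambda f_i=\lambda_if_i$, with $\lambda_i\ge c\,i^{2p}$ for some $c>0$. Choose $L$ with $\sum_i(2i)^p/(L\lambda_i)<R$, and put
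$$b_i=L\int_{-\pi}^{\pi}f_i\cdot\Lambda(\chi u)\,dt .$$
Then $u=\sum_ib_if_i/(L\lambda_i)$ on $[0,\tau]$. For small inputs, $|b_i|\le1$ for all $i$.

For a finitely supported multi-index $\alpha$, let $N(\alpha)=\prod_i(2i)^{\alpha_i}$. We have $N(\alpha)\ge2^{|\alpha|}$ and
$$\sum_\alpha N(\alpha)^{-2}=\prod_i\big(1-(2i)^{-2}\big)^{-1}<\infty .$$
Cauchy's estimates on the polydiscs $|b_i|\le(2i)^p$ give $F=\sum_\alpha c_\alpha b^\alpha$ with $c_\alpha=O(N(\alpha)^{-p})$. This expansion holds first for finitely supported $b$, and then by continuity whenever all $|b_i|\le1$.

Apply to each nonconstant monomial the polarization identity
$$b_{i_1}\cdots b_{i_s}=\frac{s^s}{2^ss!}\sum_{\sigma\in\{\pm1\}^s}\sigma_1\cdots\sigma_s\Big(\frac{\sigma_1b_{i_1}+\dots+\sigma_sb_{i_s}}s\Big)^s .$$
Number the pairs $(\alpha,\sigma)$ by $j$, and write $N_j=N(\alpha)$ and $s_j=|\alpha|$. We obtain
$$F=c_0+\sum_j\gamma_j\,a_j^{s_j},\qquad a_j=\int_{-\pi}^{\pi}g_j\cdot\Lambda(\chi u)\,dt .$$
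Here $|a_j|\le1$, $\gamma_j=O(N_j^{1-p})$, the trigonometric polynomial $g_j$ has $C^r$ norm $O(N_j^r)$, and $\sum_jN_j^{-3}<\infty$.

Choose disjoint intervals $I_j\subset[0,1]$ with lengths proportional to $N_j^{-3}$. By rescaling fixed bumps, choose $\beta_j$ supported in $I_j$ and equal to $1$ on its middle half, and $\omega_j\ge0$ supported in that half with integral $1$. Put $\delta_j=N_j^{-3r-3}$ and
$$B(z,t)=\sum_j\delta_j\beta_j(z)g_j(t),\qquad G(z,x)=\sum_j\gamma_j\,\omega_j(z)\,(x/\delta_j)^{s_j}\chi(x/\delta_j).$$

The $j$-th term of $B$ has $C^r$ norm $O(\delta_jN_j^{3r})=O(N_j^{-3})$. The function $x^{s_j}\chi(x)$ has $C^r$ norm $O(N_j^{r+1})$, so the $j$-th term of $G$ has $C^r$ norm
$$O\big(N_j^{1-p}\cdot N_j^{3r+3}\cdot N_j^{r+1}\cdot\delta_j^{-r}\big)=O(N_j^{-3}).$$
Hence $B$ and $G$ are of class $C^r$. On the support of $\omega_j$, the inner integral below equals $\delta_ja_j$. Therefore
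$$F(u)=c_0+\int_0^1G\Big(z,\int_{-\pi}^{\pi}B(z,t)\cdot\Lambda(\chi u)(t)\,dt\Big)\,dz .$$

For the second claim, take $I_j=(j,j+1)$ and $\delta_j=1$. Both sums are then locally finite, so $B$ and $G$ are smooth. The outer integral converges absolutely because $\sum_j|\gamma_j|<\infty$. ∎

### Application: Integral Layers

A network with finitely many layers, each applying an integral operator on a bounded interval and then a pointwise function, is a formula. If its kernels and activations are smooth, Example 12 shows that it cannot represent $u\mapsto y(\tau)$ for $y''=uy$ exactly, at any finite width or depth. By Theorem 16, for small $\tau$ and small inputs, two layers with $C^r$ data do suffice, provided that they may read derivatives of the input and the activation may depend on position.

## 6 Discussion

### 6.1 Singular Kernels

Theorem 11 remains true if formulas may also contain $\int e\,d\mu(z)$, counted as one level of depth, for fixed finite signed Borel measures $\mu$ on $[0,1]$. We add the corresponding atoms to Definition 4, and Lemma 5 is unchanged. Each $\mu$ is a linear combination of probability measures. These have Gaussian quadrature rules with the properties used in Lemma 6. So integrable Euler kernels $z^{\alpha}(1-z)^{\beta}$ and convergent sums $\sum_ic_i\,e(1/i)$ with $\sum_i|c_i|<\infty$ solve no further systems.

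### 6.2 The Complex Base Type

The calculus of [22] also allows the base type $\mathbb C$. A program can then evaluate its input away from the real line, and narrow bumps are no longer legal inputs.

**Proposition 17.** *Theorem 11 also holds for formulas over $\mathbb C$ with entire primitives, entire inputs and integrals along segments. It suffices that $e$ be correct on the real polynomial inputs in a neighbourhood of $0$ in the space of entire inputs.*

*Proof.* Lemma 5 holds with "entire" in place of "smooth". By Jackson's theorem, replace each probe $\varphi_{j,\sigma}$ of Step 4 by a real polynomial of degree at most $M^2$, with negligible error on $[0,\tau]$. The derivatives at $0$ of $u\mapsto h(y_u(\tau))$ are bounded multilinear forms on $C([0,\tau],\mathbb R^m)$. So for the new probes, $[e_J]$ is a negligible perturbation of $\gamma[P]$.

By Bernstein's inequality for the growth of polynomials off an interval [7], the new probes and their derivatives of any fixed order are $\exp(O(M^2))$ on compact subsets of $\mathbb C$. The same bound follows for every expression in $\mathcal C_q(S)$. Truncating Taylor series shows that quadrature with $M^3$ nodes has error $2^{-M^3}\exp(O(M^2))$. Errors of this form are preserved under multiplication by the other factors. The proof of Lemma 6 therefore applies, and Step 5 gives the same contradiction. ∎

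## 7 Related Work

**Calculi with Derivatives and Integrals.** Xu and Hu [22] prove the Newton–Leibniz formula, the chain rule and Taylor's theorem for their calculus. Cockett and Lemay [5] axiomatize integration categorically, and Plotkin [19] gives a complete equational theory of partial derivatives. These works study the laws that the operations obey. Our results concern what the operations can express.

**Integration in Finite Terms.** Liouville's theory and differential Galois theory treat indefinite integrals; see [10, 14]. Maximovič's theory, as reworked by Schmidt [20], admits non-elementary functions in formulas built from quadratures. We know of no earlier impossibility theorem for general formulas with nested definite integrals and arbitrary smooth primitives.

The idea of Theorem 8 is classical. Versions appear in Wei and Norman [21], Krener [12], and Cariñena, Falceto and Grabowski [3], who also straighten an abelian ideal. The bound $2n$ on the derived length is known [15]. We included a proof to cover infinite-dimensional algebras and to count the depth.

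**Circuits and Sequence Models.** The commutator construction of Step 3 follows Barrington [1] and Ben-Or and Cleve [2]. Rank arguments for set-multilinear formulas go back to Nisan and Wigderson [18]. The unequal label sizes, the use of $\sqrt2$ and the case split in Lemma 6 are due to Limaye, Srinivasan and Tavenas [13], and our $P$ is a variant of their word polynomial. Our part is the passage from integral formulas to such algebraic formulas, and the realization of $P$ inside every system of large length.

Merrill, Petty and Sabharwal [16] bound the power of state-space models under the assumption $\mathsf{TC}^0\ne\mathsf{NC}^1$. Heo et al. [9] relate the number of layers in a cascade of such models to derived length. Theorem 11 needs no complexity assumption and no cascade structure.

**Superposition.** Theorem 16 is in the spirit of Kolmogorov's superposition theorem [11], where rough primitives also remove an expected obstruction. Its Cauchy estimate in infinitely many variables is the technique of Cohen, DeVore and Schwab [6].

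## 8 Conclusion

With smooth first-order primitives, the normalizing programs of the calculus solve locally exactly those analytic systems whose derived series eventually vanishes at the initial state. Definite integrals, derivatives and higher-order functions add no systems to those that indefinite integrals already solve. A language for general differential equations over these primitives therefore needs a further construct. Three questions remain.

- *Exact depth.* For finite $\kappa\ge2$, the least depth lies between $\frac12\log_2(\kappa-1)-\frac52$ and $\kappa$. We do not know whether it always equals $\kappa$.
- *Improper integrals.* Theorem 16 uses specially constructed primitives. Improper integrals of elementary primitives may still obey Theorem 1.
- *Relative solvability.* If a solver for one system is added as a constant, which other systems acquire programs?

## Appendix: Properties of the Calculus

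### A.1 Proof of Lemma 2

A normal form contains no $\mathit{fix}$, because $\mathit{fix}\,t$ is always a redex. A normal term that is not an abstraction, tuple or injection consists of a head variable or constant followed by eliminations. Each available head has a type $T_1\to\dots\to T_k\to\mathbb R$, with every $T_i$ equal to $\mathbb R$ or $\mathbb R\to\mathbb R$. So all these eliminations are applications, and a normal term of type $\mathbb R$ is a fully applied head.

We use induction on size. Arguments of type $\mathbb R$ are formulas by the induction hypothesis. An argument $s$ of type $\mathbb R\to\mathbb R$ occurs only under $\mathsf D$ or $\mathsf I$. It is either an abstraction, or we expand it to $\lambda z.\,s\,z$. In both cases the body is a smaller normal term of type $\mathbb R$, whose only new free variable is real. ∎

### A.2 Proof of Lemma 5

By induction on $q$, the class $\mathcal C_q(S)$ is contained in $\mathcal C_{q+1}(S)$, and is closed under partial derivatives and under substitution of smooth functions for its variables. For disjoint $S$ and $T$, the product of elements of $\mathcal C_q(S)$ and $\mathcal C_q(T)$ lies in $\mathcal C_q(S\cup T)$.

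Consider smooth functions $F(\varepsilon,z)$ that also depend on the probes. Call $F$ *$q$-expandable* if $F_S\in\mathcal C_q(S)$ for every $S$. In particular, $F_\emptyset$ must be independent of the probes.

- **Basic functions.** The functions $z$, $G(z_1,\dots,z_k)$ and $u_i(z)$ are $0$-expandable, by (2).
- **Derivatives.** A partial derivative of a $q$-expandable function in a real variable is $q$-expandable.
- **Integrals.** If $F(\varepsilon,z,x)$ is $q$-expandable, then
$$\int_{x_1}^{x_2}F\,dx=(x_2-x_1)\int_0^1F\big(\varepsilon,z,x_1+(x_2-x_1)x\big)\,dx$$
is $(q+1)$-expandable in the variables $z,x_1,x_2$.
- **Substitution.** Let $F(\varepsilon,z,x)$ and $b(\varepsilon,z)$ be $q$-expandable. The chain rule gives
$$F\big(\varepsilon,z,b(\varepsilon,z)\big)_S=\sum_{T\subseteq S}\ \sum_{\pi}\big(\partial_x^{|\pi|}F_T\big)\big(z,b_\emptyset(z)\big)\prod_{B\in\pi}b_B(z),$$
where $\pi$ ranges over the partitions of $S\setminus T$. So the composite is $q$-expandable.

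Each construct of the grammar is one of the first three operations followed by substitutions. Induction on the formula completes the proof. ∎
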